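\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathsf{bc}}
\newcommand{\ma}{\mathsf{ma}}

\begin{document}

\title{How Much Signaling Does Near-Optimal Age-of-Information Need
in Multiaccess and Broadcast Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When status packets arrive at random, a scheduler can lower the
age-of-information (AoI) by serving terminals whose packets are fresh, but
this takes signaling. Round robin needs none, whereas the Whittle index policy
uses the state of every terminal. We study the tradeoff between these extremes
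for $N$ terminals with independent Bernoulli($\lambda$) arrivals, a reliable
channel, and $R$ nats of signaling per slot, counted at ideal code length. We
prove finite-$N$ lower bounds for all causal policies and construct policies
that meet them under heavy load. As $N\lambda\to\infty$ and $\lambda\to0$, the
minimum AoI is $N/2+(\varphi+o(1))/\lambda$ with $\varphi\le1$. In a broadcast
channel, $\varphi-1-\ln\varphi=R$. In a multiaccess channel with individually
decoded reports, $\varphi=1-u/(e^u-1)$, where $R=u/(e^u-1)-\ln(1-e^{-u})$; this
case is also solved for fixed $\lambda$. The multiaccess curve is strictly
worse at every $R>0$, although the two channels pose the same problem when
signaling is free. As $N\to\infty$ at a fixed load $N\lambda\to C>1$, in either
channel, $\ln(1/\delta)+O_C(1)$ nats per slot are necessary and sufficient to
come within a factor $1+\delta$ of the centralized optimum.
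\end{abstract}

\section{Introduction}
Status packets in sensing and control networks are short, so the bits that
decide and announce who uses the channel can cost as much as the status itself.
The benefit of those bits can be measured by the age-of-information (AoI)
\cite{kaul}, the time since the generation of the newest packet that the
destination has received.

Jiang, Krishnamachari, Zhou and Niu \cite{src} consider $N$ terminals that share
one channel, receive Bernoulli packet arrivals and keep only their newest
packets. They derive a Whittle index policy in a model that covers both
broadcast channels (co-located sources) and multiaccess channels (co-located
destinations). Because that policy needs the state of all terminals, they also
propose a random access version of it, with the aim of reducing signaling. At
the other extreme is round robin with one-packet buffers (RR-ONE) \cite{rrone},
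which needs no signaling. If every terminal has arrival rate $\lambda$ and
$N\lambda$ is large, RR-ONE loses about $(1-\lambda)/\lambda$ slots, the mean
age of a packet at an arbitrary time. These works leave open how much of the
loss a given amount of signaling can recover.

In this paper, we first prove lower bounds on the AoI of every causal policy
with signaling rate $R$, one for each channel, valid for all $N\ge1+1/\lambda$.
The proof turns the decoupled model of \cite{src} into a penalty on the age of
each delivered packet. For the multiaccess channel it then uses a sharp bound on
the entropy of a stopping time of the arrival process. Next we give policies
that meet the bounds up to $o(1/\lambda)$ as $N\lambda\to\infty$: for arbitrary
$\lambda$ in the multiaccess channel, and for $\lambda\to0$ in the broadcast
channel. The two tradeoffs differ. When both limits are taken, a small rate $R$
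recovers a fraction of about $\sqrt{2R}$ of the loss in the broadcast channel
and only about $R$ in the multiaccess channel. Finally, in the joint regime
$N\lambda\to C$ singled out in \cite{src}, we show for every $C>1$ that the
relative gap to the centralized optimum is of order $e^{-R}$.

\subsection{Related Work}
Previous results concern the ends of the tradeoff. With full information, index
policies are derived in \cite{hsu} without buffers and in \cite{src} with
buffers. RR-ONE is optimal among arrival-independent renewal policies
\cite{rrone}, and the same work gives lower bounds for all policies that do not
involve signaling. Schedulers that must estimate unobserved arrivals are studied
in \cite{gong,liu,zhao}. Contention schemes are analyzed in \cite{chen,fresh},
and lower bounds for random access appear in \cite{chen,zhu}. We know of no
earlier characterization of the minimum AoI in this model as a function of the
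signaling rate.

Treating protocol overhead as a rate-distortion problem is Gallager's idea
\cite{gal76}. He bounds the information about arrival times that must be carried
when all messages are delivered with a given mean delay; see also
\cite{coleman}. Here most packets are discarded and the scheduler chooses which
ones to deliver, which leads to different functions. That scheduling and
addressing need not cost $\ln N$ nats per user is shown, for a given set of
active users and without an age objective, in \cite{kang,song}.

Our broadcast bounds use the standard change-of-measure and source coding
arguments. The gap between the two channels resembles the gap between vector and
entropy-coded scalar quantization. The closest precedent for our stopping-time
bound is Sullivan's proof, through memorylessness, that uniform thresholds are
optimal for entropy-constrained quantization of an exponential variable
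\cite{sullivan}. In our setting the quantized object is a Markov chain, which
the policy may question at arbitrary times and in arbitrary ways.

\section{System Model and Problem Formulation}
There are $N$ terminals. At the start of each slot $t=1,2,\dots$, each terminal
receives a packet with probability $\lambda\in(0,1)$, independently of everything
else. Let $a_n(t)$ be the age of the newest packet of terminal $n$, which is zero
if it arrived in slot $t$. Let $h_n(t)\ge a_n(t)$ be the age of its newest packet
delivered before slot $t$. Every terminal starts with a packet generated and
delivered in slot $0$.

In slot $t$ at most one terminal $I_t$ is scheduled, and its newest packet is
delivered without error. The AoI of terminal $n$ after the transmission is
$h_n^+(t)=a_n(t)$ if $I_t=n$, and $h_n^+(t)=h_n(t)$ otherwise. Then
$h_n(t+1)=h_n^+(t)+1$. The objective is
\begin{equation}
\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E\,h_n^+(t).
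\end{equation}
This is the model of \cite{src} with identical rates, except that all our ages
are smaller by one. Throughout, $H_2$ is the binary entropy in nats,
\begin{equation}
\mu=\frac{1-\lambda}{\lambda},\qquad \kappa=-\ln(1-\lambda)\in[\lambda,1/\mu],
\end{equation}
and $A$ is the stationary packet age: $\Pr\{A=a\}=\lambda(1-\lambda)^a$ for
$a\ge0$, with mean $\mu$. RR-ONE has $\Delta=(N-1)/2+\mu$ \cite{rrone}.

\subsection{Signaling Process}
All parties share a \emph{record}. It starts with a random seed that is
independent of the arrivals and holds all the randomness of the policy. In each
slot, after the arrivals, the following steps take place.
\begin{itemize}
\item \emph{Messages}: A bounded number of messages are appended to the record,
one at a time. The current record determines whether another message is sent,
its finite alphabet, and a length $\ell(v)$ for each symbol $v$, subject to
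Kraft's inequality $\sum_ve^{-\ell(v)}\le1$.
\item \emph{Scheduling}: The record determines $I_t$.
\item \emph{Piggybacking}: The arrival history of terminal $I_t$ up to slot $t$
is appended free of charge.
\end{itemize}
These rules are defined for every record. Let $L_T$ be the total length of the
messages in the first $T$ slots. The \emph{signaling rate} is
$\limsup_T\E L_T/T$.

\begin{defi}
In a \emph{broadcast policy}, each message is a function of the record and of
all arrivals so far. In a \emph{multiaccess policy}, the record also names a
sender, and the message is a function of the record and of that sender's
arrivals so far. The infima of $\Delta$ over such policies with rate at most $R$
are $\Delta_\bc(R)$ and $\Delta_\ma(R)$. The infimum over all causal schedules is
$\Delta^*$.
\end{defi}

Clearly $\Delta^*\le\Delta_\bc(R)\le\Delta_\ma(R)$. Our policies never use the
piggybacked histories, so all results hold with or without that step.

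\begin{remark}
Lengths are real numbers, so a message can be charged its entropy. This
idealization strengthens the lower bounds, which apply to all prefix codes, and
it is used by our multiaccess policies. The multiaccess class models grant-based
access in which each report is decoded individually and the downlink is free. It
excludes schemes in which the channel combines the signals of several terminals,
such as contention. The broadcast bound does cover every causal policy in the
slotted model, with $R$ equal to the entropy rate of the sequence of successful
terminals. Indeed, a base station can simulate the policy and announce that
sequence.
\end{remark}

\section{Rate-Age Functions and Lower Bounds}
We first define the two tradeoff curves, and then show that they bound the AoI
of all policies.

\subsection{Rate-Age Functions}
The relative entropy between geometric laws with means $x$ and $\mu$ is
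\begin{equation}
\rho(x)=x\ln\frac x\mu+(1+x)\ln\frac{1+\mu}{1+x}.
\end{equation}
It decreases from $\ln(1/\lambda)$ to $0$ on $[0,\mu]$. Let $\xi_\bc$ be its
inverse, with $\xi_\bc(R)=0$ for $R\ge\ln(1/\lambda)$.

For an integer $\tau\ge1$ put
\begin{equation}
q_\tau=1-(1-\lambda)^\tau,\qquad R_\tau=\frac{H_2(q_\tau)}{q_\tau},\qquad
x_\tau=\E[A\mid A<\tau]=\mu-\frac{\tau(1-q_\tau)}{q_\tau},
\end{equation}
and put $q_\infty=1$, $R_\infty=0$, $x_\infty=\mu$. Suppose a terminal is asked
every $\tau$ slots whether a packet has arrived, until it says yes. Then $R_\tau$
is the entropy of its answers and $x_\tau$ is the mean age of the packet found.
Let $\xi_\ma$ be the piecewise linear function through the points
$(R_\tau,x_\tau)$, with $\xi_\ma(R)=0$ for $R\ge R_1=H_2(\lambda)/\lambda$.

For small $\lambda$ we use $\varphi_\bc,\varphi_\ma:[0,\infty)\to(0,1]$, defined
by $\varphi_\ma(0)=1$ and
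\begin{align}
&\varphi_\bc(R)-1-\ln\varphi_\bc(R)=R,\label{phib}\\
&\varphi_\ma(r(u))=1-\frac u{e^u-1},\qquad
r(u)=\frac u{e^u-1}-\ln(1-e^{-u}),\quad u>0.\label{phim}
\end{align}

\begin{prop}\label{curves}
The function $r$ is a decreasing bijection of $(0,\infty)$, and
$R_\tau=r(\kappa\tau)$. The functions $\xi_\ma$ and $\varphi_\ma$ are convex. For
$c\in\{\bc,\ma\}$ and fixed $R$, $\lambda\xi_c(R)\to\varphi_c(R)$ as
$\lambda\to0$. For every $R>0$,
\begin{equation}\label{sep}
e^{-1-R}<\varphi_\bc(R)<e^{-R}<\varphi_\ma(R)<\tfrac12e^{1-R},
\end{equation}
and the two outer bounds are asymptotically exact as $R\to\infty$. As $R\to0$,
$1-\varphi_\bc(R)\sim\sqrt{2R}$ and $1-\varphi_\ma(R)\sim R$.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app0}.
\end{IEEEproof}

\subsection{Lower Bounds from the Decoupled Model}
\begin{theorem}\label{conv}
Let $N\ge1+1/\lambda$, and put
\begin{equation}
\Delta_0=\frac{N-1}2+\frac{1-\lambda}{2N\lambda^2},\qquad
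K=\Big\lfloor N-\frac1\lambda\Big\rfloor,\qquad \gamma=\frac{K^2}{K+2\mu}.
\end{equation}
Then $\Delta^*\ge\Delta_0$, and for $c\in\{\bc,\ma\}$ and every $R\ge0$,
\begin{equation}
\Delta_c(R)\ge\Delta_0+\frac\gamma N\,\xi_c(R),
\qquad\text{where}\quad\frac\gamma N\ge1-\frac3{N\lambda}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
A modified cost-to-go function of the decoupled model shows that every delivery
raises the AoI above $\Delta_0$ by a concave function of the packet's age. In the
broadcast channel, we bound this penalty by comparing the policy with one that
guesses the messages. In the multiaccess channel, the next service time of a
terminal is a stopping time of its own arrivals, and the terminal's messages must
pay for the entropy of that time. The details are in Appendix \ref{app1}.
\end{IEEEproof}

\begin{remark}
At $R=0$ the theorem shows that RR-ONE is within $3/(N\lambda^2)$ of optimal
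among all policies without signaling. These include the policies of
\cite{gong,liu}, which adapt to the time stamps of delivered packets and lie
outside the arrival-independent class of \cite{rrone}.
\end{remark}

\section{Policies That Attain the Bounds}
\subsection{Multiaccess Channel}
Algorithm \ref{alg} asks one yes-or-no question of each candidate. Interleaving
keeps two questions to the same terminal at least $\tau$ slots apart, so all
answers are independent. Within a lane, the rule is the oldest-first rule to
which the no-buffer index policy of \cite{hsu} reduces for identical terminals.

\begin{algorithm}[!h]
\caption{Interleaved polling with window $\tau\le N$}\label{alg}
Split the terminals into $\tau$ ordered lists, called lanes, whose sizes differ
by at most one.\\
\For{each slot $t>\tau$}{
Go through lane $t\bmod\tau$ from the front. Each terminal reports whether
$a_n(t)<\tau$.\\
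Stop at the first yes, schedule that terminal, and move it to the back of the
lane.\\
If nobody says yes, leave the slot idle.}
\end{algorithm}

\begin{theorem}\label{thma}
Algorithm \ref{alg} has signaling rate at most $R_\tau$ and
\begin{equation}\label{lanes}
\Delta\le\frac{N-1}2+x_\tau+\frac1N\Big(\frac{\tau^2}8+\frac{\pi^2}{6\lambda^2}\Big).
\end{equation}
Consequently, if $R=r(u)$ and $N\lambda\ge u+2$, then
\begin{equation}\label{sand}
-\frac3{N\lambda^2}\le\Delta_\ma(R)-\frac{N-1}2-\xi_\ma(R)
\le\frac{2+(u+1)^2/8}{N\lambda^2}.
\end{equation}
For fixed $R\ge0$, as $N\lambda\to\infty$ and $\lambda\to0$,
$\lambda(\Delta_\ma(R)-N/2)\to\varphi_\ma(R)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app2}.
\end{IEEEproof}

\begin{remark}
Fix $\lambda$ and let $N\to\infty$. By Theorems \ref{conv} and \ref{thma},
$\Delta_\ma(R)-\Delta^*\to\xi_\ma(R)$. The additive gap to the centralized optimum
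therefore vanishes if and only if $R\ge H_2(\lambda)/\lambda$. Reporting every
arrival would take $NH_2(\lambda)$ nats per slot.
\end{remark}

\subsection{Broadcast Channel}
A base station sees all buffers, so it can choose the terminals for a whole block
of slots and describe its choice with one codeword. When $\lambda$ is small, a
block can be long enough for efficient coding and still be short compared with
the packet ages.

\begin{theorem}\label{thbc}
For fixed $R\ge0$, as $N\lambda\to\infty$ and $\lambda\to0$,
\begin{equation}
\lambda\big(\Delta_\bc(R)-N/2\big)\to\varphi_\bc(R).
\end{equation}
The limit is approached by policies with fixed-length messages that serve every
terminal once in each frame of $N$ slots.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app3}.
\end{IEEEproof}

\begin{remark}
Suppose signaling shares the channel with payloads of $P$ nats. Model this by
stretching each slot by $\sigma=1+R/P$, so that the arrival probability becomes
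$\sigma\lambda$ and the AoI in packet times becomes $\sigma\Delta_c(R)$. In the
limit of Theorem \ref{thbc}, with $2P/(N\lambda)\to\theta\in(0,\infty)$ and $R$
fixed, Theorems \ref{thma} and \ref{thbc} give the AoI
\[
\frac N2+\frac{R/\theta+\varphi_c(R)+o(1)}{\lambda}.
\]
For RR-ONE the numerator tends to $1$. Since $\varphi_\ma$ is convex with slope
$-1$ at zero, some rate improves on this in the multiaccess channel if and only
if $\theta>1$. Thus reports pay for themselves only when the payload exceeds about
$N\lambda/2$ nats. In the broadcast channel the best value is
$\ln(1+\theta)/\theta$, which is below $1$ for every $\theta$.
\end{remark}

\subsection{Fixed Load}
When $N\lambda$ stays bounded, $1/\lambda$ is comparable to the AoI itself, and
limited signaling costs a constant factor.

\begin{theorem}\label{thfix}
Let $N\to\infty$ with $N\lambda\to C\in(1,\infty)$. Then
$\Delta^*/N\to(1+C^{-2})/2$. Fix $R=r(u)$ with $u/(1-e^{-u})\le C$, a condition
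that holds for all large $R$. For $c\in\{\bc,\ma\}$, every limit point of
$\lambda(\Delta_c(R)-\Delta^*)$ lies in the interval
\begin{equation}
\Big[\frac{(C-1)^2}{C(C+1)}\,\varphi_c(R),\ \ \varphi_\ma(R)\Big].
\end{equation}
The lower bound holds for all $R\ge0$. Hence, as $\delta\to0$, the least rate with
$\limsup\Delta_c(R)/\Delta^*\le1+\delta$ is $\ln(1/\delta)+O_C(1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app4}.
\end{IEEEproof}

\section{Numerical Results}
Table \ref{tab} evaluates \eqref{phib} and \eqref{phim}. In this limit, one bit
per slot removes $77\%$ of the loss of RR-ONE in the broadcast channel and $44\%$
in the multiaccess channel. By Proposition \ref{curves}, at high rates the
multiaccess channel needs $2-\ln2$ more nats, or about $1.9$ more bits, for the
same AoI.

\begin{table}[!h]
\centering
\caption{Fraction of the loss of RR-ONE that remains
($N\lambda\to\infty$, $\lambda\to0$)}\label{tab}
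\begin{tabular}{l|cccccc}
Bits per slot & 0 & 0.25 & 0.5 & 1 & 2 & 4\\\hline
Broadcast & 1 & 0.52 & 0.38 & 0.23 & 0.10 & 0.02\\
Multiaccess & 1 & 0.87 & 0.75 & 0.56 & 0.31 & 0.08
\end{tabular}
\end{table}

The multiaccess bounds are also close at finite size. Take $N=1000$ and
$\lambda=0.1$, so that RR-ONE has AoI $508.5$ and $\Delta_0=499.545$. At the rate
$R_7$, about $1.91$ bits per slot, Theorem \ref{conv} and \eqref{lanes} give
$502.05\le\Delta_\ma(R_7)\le502.26$.

\section{Conclusions}
For identical Bernoulli terminals on a reliable channel, the question in the title
has the following answer. (a) Under heavy load, the minimum AoI at each signaling
rate is given by $\xi_\ma$ in the multiaccess channel and, for small $\lambda$, by
$\varphi_\bc$ in the broadcast channel. To this order, no interactive scheme of
individual reports improves on yes-or-no polling. (b) At a fixed load above one,
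the relative gap to the optimum is of order $e^{-R}$. No policy with a bounded
signaling rate is asymptotically optimal there, but any fixed accuracy is reached
at a rate that does not grow with $N$.

We have not determined the broadcast curve for fixed $\lambda$, which lies between
$\xi_\bc$ and $\xi_\ma$, or the exact curves at fixed load. Heterogeneous arrival
rates are also left open.

\appendices

\section{Proof for Proposition \ref{curves}}\label{app0}
Differentiation gives
\[
r'(u)=-\frac{ue^u}{(e^u-1)^2},\qquad
\varphi_\ma'(r(u))=-1+\frac{1-e^{-u}}u.
\]
Also $r(u)\to0$ as $u\to\infty$, and $r(u)=1-\ln u+o(1)$ as $u\to0$. So $r$ is a
decreasing bijection, and $\varphi_\ma$ is strictly decreasing and convex with
slope $-1$ at zero. Substitution gives
\[
R_\tau=r(\kappa\tau),\qquad
x_\tau=\mu-\frac1\kappa+\frac{\varphi_\ma(R_\tau)}\kappa.
\]
The vertices of $\xi_\ma$ thus lie on a decreasing convex curve, so $\xi_\ma$ is
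convex. As $\lambda\to0$, the mesh $\kappa$ of the values $\kappa\tau$ tends to
zero, $\lambda/\kappa\to1$, and $|\mu-1/\kappa|\le1$. Hence
$\lambda\xi_\ma\to\varphi_\ma$. For $y\in(0,1)$ we have
$\rho(y/\lambda)\to y-1-\ln y$, and monotonicity gives
$\lambda\xi_\bc\to\varphi_\bc$.

By \eqref{phib}, $e^R\varphi_\bc(R)=e^{\varphi_\bc(R)-1}$, which decreases strictly
from $1$ to $1/e$. Expanding \eqref{phib} at $\varphi_\bc=1$ gives
$1-\varphi_\bc\sim\sqrt{2R}$. Finally, at $R=r(u)$,
\[
\varphi_\ma+\varphi_\ma'=\frac{1-e^{-u}}u-\frac u{e^u-1}>0,
\]
because $2\sinh(u/2)>u$. So $e^R\varphi_\ma(R)$ increases strictly from $1$. Its
limit is $e/2$, since $\varphi_\ma(r(u))\sim u/2$ and $e^{r(u)}\sim e/u$ as
$u\to0$.

\section{Proof for Theorem \ref{conv}}\label{app1}
Let $Z_t=a_{I_t}(t)$ if a terminal is scheduled in slot $t$ and has had an arrival
since it was last scheduled (or since slot $0$). Otherwise let $Z_t=\infty$. Define
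the bounded, nondecreasing, concave penalty
\begin{equation}\label{W}
W(a)=\sum_{j=0}^{a-1}(K-j)^+=\sum_{k=1}^K\min(a,k),\qquad
W(\infty)=\frac{K(K+1)}2,
\end{equation}
and let $w=\limsup_T\frac1T\sum_{t\le T}\E W(Z_t)$. We show that
$\Delta\ge\Delta_0+w/N$, and then that $w\ge\gamma\xi_c(R)$ in each channel. The
stated bound on $\gamma$ follows from $\gamma\ge K-2\mu\ge N-3/\lambda$.

\subsection{The Penalty for Delivering an Old Packet}
\begin{lemma}\label{pen}
Every causal schedule satisfies $\Delta\ge\Delta_0+w/N$.
\end{lemma}
\begin{IEEEproof}
Put
\[
b=K+1,\qquad J=b+\mu,\qquad U(h)=\frac h\lambda+W(h),\qquad
m=U(b)=\frac b\lambda+W(\infty).
\]
Up to our shift of ages, $U$ is the cost-to-go of an empty terminal in the
decoupled model of \cite{src} with auxiliary cost $m$. We verify directly the
identity that we need:
\begin{equation}\label{bell}
U(h)=h-J+(1-\lambda)U(h+1)+\lambda\min\{U(h+1),m\}.
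\end{equation}
If $h\le K$, then $U(h+1)\le m$ and $U(h+1)-U(h)=J-h$, which gives \eqref{bell}.
If $h>K$, both sides equal $m+(h-b)/\lambda$.

For $0\le a\le h$ define
\begin{align*}
\Phi(a,h)&=\min\{U(h),\,m+a/\lambda\},\\
\Psi(a,h)&=h-J+(1-\lambda)\Phi(a+1,h+1)+\lambda\Phi(0,h+1).
\end{align*}
For a terminal whose packet age and AoI after the transmission are $(a,h)$, the
value $\Psi(a,h)$ is its AoI, minus $J$, plus the mean of $\Phi$ in the next slot.

An unscheduled terminal satisfies $\Psi(a,h)\ge\Phi(a,h)$. To see this, suppose
first that $\Phi(a+1,h+1)=U(h+1)$. Then $\Psi(a,h)=U(h)$ by \eqref{bell}. Otherwise
$U(h+1)>m+(a+1)/\lambda$. This forces $h+1>b$, hence $U(h+1)=m+(h+1-b)/\lambda$ and
$h-a>b$. In that case
\[
\Psi(a,h)=h-J+m+\mu(a+1)=m+\frac a\lambda+(h-a-b)\ge\Phi(a,h).
\]

Since $W\le m$, we have $\Phi(h,h)=U(h)$, and so $\Psi(a,a)=U(a)$ by \eqref{bell}.
A scheduled terminal therefore satisfies
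\[
\Psi(a,a)-\Phi(a,h)\ge U(a)-m-a/\lambda=W(a)-m.
\]
If it has no new packet, then $a=h$ and the left side is $0\ge W(\infty)-m$. The
last inequality also covers idle slots. Summing over terminals, in every slot,
\[
\sum_n\big[\Psi(a_n(t),h_n^+(t))-\Phi(a_n(t),h_n(t))\big]\ge W(Z_t)-m.
\]
Take expectations and average over $t\le T$. By causality the $\Phi$ terms
telescope, and $0\le\E\Phi\le m+\mu/\lambda$. Thus $\Delta\ge J-m/N+w/N$. Finally,
\[
J-\frac mN=b+\mu-\frac{b(b+1+2\mu)}{2N}
=\frac{N-1}2+\frac{(\mu+\frac12)^2-(b+\mu+\frac12-N)^2}{2N}.
\]
As $b=\lfloor N-\mu\rfloor$, the subtracted square is at most $1/4$. Since
$\mu(\mu+1)=(1-\lambda)/\lambda^2$, the right side is at least $\Delta_0$.
\end{IEEEproof}

\subsection{Broadcast Channel}
\begin{lemma}\label{guess}
Let $g$ be bounded and nonincreasing on $\{0,1,\dots,\infty\}$, with
$\E e^{g(A)}\le1$. Every broadcast policy satisfies
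$\sum_{t\le T}\E g(Z_t)\le\E L_T$.
\end{lemma}
\begin{IEEEproof}
Consider a blind run of the policy. In it, each message is replaced by a symbol $v$
drawn with probability $e^{-\ell(v)}$ using fresh randomness, and the run is aborted
with the remaining probability. True histories are still piggybacked.

The blind record depends on the arrivals only through the piggybacked histories.
Given the record when $I_t$ is chosen, the arrivals not yet published are therefore
independent Bernoulli($\lambda$) variables. If $I_t$ was last scheduled $y$ slots
ago, $Z_t$ is distributed as $A$ with all values $\ge y$ replaced by $\infty$. So
the conditional mean of $e^{g(Z_t)}$ is at most one, and the same holds in an idle
slot. The record determines $Z_1,\dots,Z_{t-1}$, and induction gives
\[
\E_{\rm blind}\big[e^{\sum_{t\le T}g(Z_t)};\ \text{not aborted}\big]\le1.
\]
Given the seed and the arrivals, the blind run reproduces the true run with
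probability $e^{-L_T}$. Hence $\E\exp(\sum_tg(Z_t)-L_T)\le1$ for the true run, and
Jensen's inequality finishes the proof.
\end{IEEEproof}

Let $0<R<\ln(1/\lambda)$ and $x=\xi_\bc(R)$. Put
\[
\alpha=\ln\frac{1+\mu}{1+x}>0,\qquad \nu=\ln\frac{\mu(1+x)}{x(1+\mu)}>0.
\]
Then $e^{\alpha-\nu a}$ is the likelihood ratio of the geometric laws with means $x$
and $\mu$. It follows that $R=\alpha-\nu x$ and, by Jensen's inequality,
$\alpha\le\nu\mu$. For $k\ge1$ let
\[
g_k(a)=\alpha\one\{a<k\}-\nu\min(a,k).
\]
This function is nonincreasing. Moreover $e^{g_k}$ is the likelihood ratio of
$\min(A,k)$ under the same two laws, so $\E e^{g_k(A)}=1$. By \eqref{W} and the
bound $\min(a,K)\le2W(a)/K$,
\[
\frac1K\sum_{k=1}^Kg_k(a)=\alpha-\frac{\alpha\min(a,K)+\nu W(a)}K
\ge\alpha-\frac{2\alpha+\nu K}{K^2}W(a)\ge\alpha-\frac\nu\gamma W(a).
\]
Applying Lemma \ref{guess} to each $g_k$ and averaging gives
$\alpha-\nu w/\gamma\le R=\alpha-\nu x$, that is, $w\ge\gamma x$. The case $R=0$
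follows by letting $R\downarrow0$. For $R\ge\ln(1/\lambda)$ the claim is $w\ge0$.

\subsection{Multiaccess Channel}
The next lemma shows that periodic polling gives the best tradeoff between the
entropy of a stopping time and the packet age at that time.

\begin{lemma}\label{stop}
Let $A_1,\dots,A_T$ be the stationary Markov chain that moves from $a$ to $0$ with
probability $\lambda$ and to $a+1$ otherwise. Let $S\in\{1,\dots,T+1\}$ be a
stopping time of the chain. Let $g$ be bounded, nonincreasing and convex, with
\begin{equation}\label{cond}
\E[g(A)\mid A<\tau]\le R_\tau\qquad\text{for all }\tau\in\{1,2,\dots,\infty\}.
\end{equation}
Then $\E[g(A_S);\,S\le T]\le H(S)$.
\end{lemma}
\begin{IEEEproof}
Fix positive numbers $p_1,\dots,p_{T+1}$. Define $V_{T+1}\equiv\ln p_{T+1}$ and, for
$t\le T$,
\[
Q_t(a)=\lambda V_{t+1}(0)+(1-\lambda)V_{t+1}(a+1),\qquad
V_t(a)=\max\{g(a)+\ln p_t,\ Q_t(a)\}.
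\]
Write $v_t=\E V_t(A)$. This is the backward recursion of an optimal stopping
problem, so
\begin{equation}\label{os}
\E[g(A_S);\,S\le T]+\E\ln p_S\le v_1.
\end{equation}

Let $\mathcal F$ be the set of functions $f$ for which both $f$ and $g-f$ are
nonincreasing. It contains the constants and $g+\ln p_t$, and it is closed under
pointwise maxima. If $V_{t+1}\in\mathcal F$, then by convexity of $g$,
\[
0\le Q_t(a)-Q_t(a+1)\le g(a+1)-g(a+2)\le g(a)-g(a+1).
\]
By induction, all $Q_t$ and $V_t$ belong to $\mathcal F$.

Since $g-Q_t$ is nonincreasing, the set where $g+\ln p_t>Q_t$ has the form
$\{a<\tau\}$ with $0\le\tau\le\infty$. Let $q=\Pr\{A<\tau\}$. By \eqref{cond},
$\E[g(A);A<\tau]\le H_2(q)$. By stationarity, $\E Q_t(A)=v_{t+1}$, and since $Q_t$
is nonincreasing, $\E[Q_t(A);A\ge\tau]\le(1-q)v_{t+1}$. Therefore
\[
v_t\le H_2(q)+q\ln p_t+(1-q)v_{t+1}\le\ln(p_t+e^{v_{t+1}}),
\]
where the last step is concavity of the logarithm. Hence $v_1\le\ln\sum_tp_t$. Take
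$p_t=\Pr\{S=t\}+\epsilon$ in \eqref{os} and let $\epsilon\downarrow0$.
\end{IEEEproof}

\begin{lemma}\label{cyc}
Let $g$ be as in Lemma \ref{stop}, with $g(\infty)=\lim_ag(a)$. Every multiaccess
policy satisfies $\sum_{t\le T}\E g(Z_t)\le\E L_T$.
\end{lemma}
\begin{IEEEproof}
Fix a terminal $n$ and a slot $s<T$. Condition on the seed, on all arrivals of the
other terminals, and on the arrivals of $n$ up to slot $s$. These determine whether
$n$ is scheduled in slot $s$. Suppose that it is, or that $s=0$. Let $S$ be the next
slot in which $n$ is scheduled, with $S=T+1$ if there is none up to $T$. Call the
slots $s+1,\dots,\min(S,T)$ a cycle. Let $M$ be the string of messages sent by $n$
in the cycle, and let $\Lambda$ be their total length.

Under the conditioning, the record at each point before the end of the cycle is
determined by the messages that $n$ has sent so far. Indeed, the other terminals use
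only the record and their own arrivals, and no new history of $n$ is piggybacked
before the cycle ends. Thus $S$ is a function of $M$. Also, the possible values of
$M$ are leaves of a tree whose edge lengths satisfy Kraft's inequality at every
node. It follows that
\[
\E\Lambda\ge H(M)\ge H(S).
\]

The arrivals of $n$ after $s$ are still independent Bernoulli($\lambda$) variables.
Use them to drive the chain of Lemma \ref{stop}, started at time $s$ from an
independent copy of $A$. Then $S$ is a stopping time of this chain. On $\{S\le T\}$,
$Z_S$ equals either $A_S$ or $\infty$, so $g(Z_S)\le g(A_S)$. Lemma \ref{stop} gives
$\E[g(Z_S);S\le T]\le\E\Lambda$.

Remove the conditioning and sum over $s$ and $n$. This counts every message and
every scheduled slot once. An idle slot contributes $g(\infty)\le\E g(A)\le0$, by
\eqref{cond} with $\tau=\infty$.
\end{IEEEproof}

It remains to choose $g$. For $1\le\tau\le\infty$, the function
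\[
f(j)=\frac{\Pr\{A>j\mid A<\tau\}}{\Pr\{A=j\}}
=\frac{\big(1-\lambda-(1-\lambda)^{\tau-j}\big)^+}{\lambda q_\tau}
\]
is nonincreasing, and $\E f(A)=x_\tau$. Two nonincreasing functions of $A$ have
nonnegative covariance, so
\[
\E[W(A)\mid A<\tau]=\E[(K-A)^+f(A)]\ge x_\tau\,\E(K-A)^+.
\]
Using $\kappa\le1/\mu$ and $1-e^{-y}\le2y/(2+y)$ for $y\ge0$,
\[
\E(K-A)^+=K-\mu(1-e^{-\kappa K})\ge K-\frac{2K\mu}{K+2\mu}=\gamma.
\]

Let $0<R<R_1$. By convexity, $\xi_\ma$ has a supporting line of negative slope at
$R$. So there is $\nu>0$ such that $R_\tau+\nu x_\tau\ge\alpha$ for all $\tau$, where
$\alpha=R+\nu\xi_\ma(R)$. The function $g=\alpha-\nu W/\gamma$ is bounded,
nonincreasing and convex, and it satisfies \eqref{cond} by the last two displays.
Lemma \ref{cyc} gives $\alpha-\nu w/\gamma\le R$, that is, $w\ge\gamma\xi_\ma(R)$. The
cases $R=0$ and $R\ge R_1$ follow as in the broadcast channel.

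\section{Proof for Theorem \ref{thma}}\label{app2}
The answers concern disjoint windows of arrivals, so they are independent
Bernoulli($q_\tau$) variables. Charge $-\ln q_\tau$ for a yes and $-\ln(1-q_\tau)$ for
a no. A slot has at most $1/q_\tau$ answers on average, so the rate is at most
$R_\tau$.

Consider a lane with $n$ terminals, and call each of its slots a round. Just after a
round, let $y_j$ be the number of rounds since the terminal in position $j$ was last
scheduled. Position $1$ is the front, and we set $y_{n+1}=-1$. In the next round, one
of the first $j$ terminals is scheduled with probability $p_j=1-e^{-\kappa\tau j}$,
independently of the past. In that case $y_j$ becomes $y_{j+1}+1$, and otherwise it
becomes $y_j+1$. By downward induction on $j$, the means converge to limits with
$\bar y_j=\bar y_{j+1}+1/p_j$. Hence
\[
\sum_{j=1}^n\bar y_j=-n+\sum_{j=1}^n\frac j{p_j}
=\frac{n(n-1)}2+\sum_{j=1}^n\frac j{e^{\kappa\tau j}-1}
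\le\frac{n(n-1)}2+\frac{\pi^2}{6\kappa^2\tau^2}.
\]
The last step holds because $z/(e^z-1)$ is decreasing, with integral $\pi^2/6$ over
$(0,\infty)$.

At $i\in\{0,\dots,\tau-1\}$ slots after a round, the AoI in position $j$ is
$\tau y_j+i$ plus the age at delivery of that terminal's last packet. Given all the
answers, this age has mean $x_\tau$. Summing over the lanes, with sizes
$n_1,\dots,n_\tau$,
\[
N\Delta\le\frac\tau2\sum_ln_l(n_l-1)+\frac{\pi^2}{6\kappa^2}
+N\Big(\frac{\tau-1}2+x_\tau\Big).
\]
Now $\sum_ln_l^2\le N^2/\tau+\tau/4$ and $\kappa\ge\lambda$ give \eqref{lanes}.

Let $R=r(u)$ and $N\lambda\ge u+2$. If $R\ge R_1$, use $\tau=1$. Otherwise
$R_{\tau+1}\le R<R_\tau$ for some $\tau$. Then $\kappa\tau<u$, so
$\tau+1\le(u+1)/\lambda\le N$. Use the seed to choose between the windows $\tau$ and
$\tau+1$, with probabilities under which $R_\tau$ and $R_{\tau+1}$ average to $R$. This
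gives the upper bound in \eqref{sand}. The lower bound follows from Theorem
\ref{conv} and $\xi_\ma\le1/\lambda$. The limit follows from Proposition
\ref{curves}; for $R=0$, use RR-ONE and Theorem \ref{conv}.

\section{Proof for Theorem \ref{thbc}}\label{app3}
The lower bound follows from Theorem \ref{conv} and Proposition \ref{curves}, and
RR-ONE attains it at $R=0$. Fix $R>0$, $x\in(\varphi_\bc(R),1)$ and
$\delta\in(0,1)$. We construct policies with
$\limsup\lambda(\Delta-N/2)\le x+5\delta$, which suffices.

\emph{The code.} Let $E_1,\dots,E_n$ be independent unit exponential variables and
$\theta=1/x-1$. Given these variables, select an index $j^*$ with probability
proportional to $e^{-\theta E_j}$. Then $j^*$ is uniform, and
\[
\E E_{j^*}=\E\frac{\sum_jE_je^{-\theta E_j}}{\sum_je^{-\theta E_j}},\qquad
I(E_1,\dots,E_n;j^*)=-\theta\,\E E_{j^*}
+\E\Big[-\ln\frac1n\sum_je^{-\theta E_j}\Big].
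\]
The ratio lies between $0$ and $\frac1n\sum_jE_j$, and the term in brackets lies
between $0$ and $\frac\theta n\sum_jE_j$. Both are thus uniformly integrable. By the
law of large numbers, as $n\to\infty$, $\E E_{j^*}\to x$ and the mutual information
tends to $x-1-\ln x<R$. Choose $n_0$ so that, for $n\ge n_0$, the mean is at most
$x+\delta$ and the information is below $R$. Then fix an integer $k\ge n_0/\delta$ and
a number $z>0$ with $ke^{-z}\le\delta$. Replacing $E_j$ by $X_j=\min(E_j,z)$ increases
neither the mean nor the information.

We use Shannon's source coding theorem in the following form \cite[Ch.~9]{gal68}.
Consider an i.i.d.\ source with a finite reproduction alphabet and bounded distortion.
If some joint law of source and reproduction has mutual information below $R$ and mean
distortion $D$, then for all large $B$ there is a code of length $B$, with at most
$e^{RB}$ words, whose mean distortion per letter is at most $D+\delta$. Apply this, for
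each $n\in[n_0,k]$, to the source letter $(X_1,\dots,X_n)$, the reproduction $j$ and
the distortion $X_j$. We obtain codes with distortion at most $x+2\delta$.

\emph{The policy.} Let $B=\lceil\delta/\lambda\rceil$, which tends to infinity. Let
$\tau$ be the least multiple of $B$ with $\tau\ge z/\lambda$, so that
$k\tau=O(1/\lambda)=o(N)$. Divide each frame of $N$ slots into
$\lfloor N/(k\tau)\rfloor$ segments of $k\tau$ slots, and assign a fixed set of $k\tau$
terminals to each segment. The fewer than $k\tau$ remaining terminals keep fixed slots.

A segment consists of $k$ rounds of $\tau$ slots, and its terminals form $\tau$ groups
of size $k$. The $i$-th slot of each round goes to a member of group $i$ that has not
yet been served in the segment. Cut each round into blocks of $B$ slots. At the first
slot $t$ of a block, its $B$ groups all have the same number $n$ of unserved members.

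For each member, with packet age $a(t)$, put $E=\kappa(a(t)+\zeta)$. Here $\zeta$ is a
fresh variable from the seed with density proportional to $e^{-\kappa\zeta}$ on
$[0,1)$, so that $\kappa(A+\zeta)$ is unit exponential. Since $\kappa\tau\ge z$, the
value $X=\min(E,z)$ depends only on $\zeta$ and on the arrivals in the last $\tau$
slots. These played no part in the earlier choices for those groups. After the first
frame, the values $X$ of the unserved members are therefore independent and have the
law used above. If $n\ge n_0$, the base station sends the best codeword, at length
$RB$, and serves the members that it names. If $n<n_0$, it sends nothing and serves the
first unserved member of each group. The rate is at most $R$.

\emph{The AoI.} When a member is served, $\kappa$ times its packet age is at most
$X+(E-z)^++\kappa B$. Bounding the middle term by its sum over the whole group shows
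that its mean is at most $ke^{-z}\le\delta$. The mean of $X$ is at most $x+2\delta$ if
$n\ge n_0$. It is at most $1$ in the other rounds, whose fraction is at most $\delta$.
Also $\kappa B\to\delta$, and the remaining terminals form a vanishing fraction and have
mean age at most $\mu$. The mean packet age $\bar a$ at service, averaged over
terminals and frames, thus satisfies $\limsup\lambda\bar a\le x+5\delta$.

The gaps $Y$ between services of a terminal average to $N$ and satisfy
$|Y-N|\le k\tau$. A gap that starts with packet age $a$ contributes $Ya+Y(Y-1)/2$ to the
total AoI. Therefore
\[
\Delta\le\frac{N-1}2+\frac{(k\tau)^2}{2N}+\Big(1+\frac{k\tau}N\Big)\bar a.
\]
The middle term is $O(1/(N\lambda^2))=o(1/\lambda)$, which proves the claim.

\section{Proof for Theorem \ref{thfix}}\label{app4}
In this regime $\Delta_0/N\to(1+C^{-2})/2$ and $\gamma/N\to(C-1)^2/(C(C+1))$. It is
enough to show, for $R=r(u)$ with $u/(1-e^{-u})\le C$, that
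\begin{equation}\label{goal}
\limsup\frac{\Delta_\ma(R)}N\le\frac12+\frac1{2C^2}+\frac{\varphi_\ma(R)}C.
\end{equation}
Indeed, letting $R\to\infty$ in $\Delta_0\le\Delta^*\le\Delta_\ma(R)$ then gives
$\Delta^*=\Delta_0+o(N)$. The interval follows from Theorem \ref{conv} and \eqref{goal},
and the last assertion follows from \eqref{sep}.

Fix $\epsilon\in(0,1/4)$. Let $\tau=\lceil u/\kappa\rceil$ and $q=q_\tau$, so that
$R_\tau\le R$ and $\lambda x_\tau\to\varphi_\ma(R)$. Let
$\beta=\lceil N/(1-2\epsilon)-\tau/q\rceil$, which is nonnegative for large $N$ by the
condition on $u$.

\emph{Requests.} Each terminal follows a sampled version of the threshold rule of the
decoupled model \cite{hsu,src}. It sleeps for $\beta$ slots. It then reports, after
every further $\tau$ slots, whether a packet arrived in those slots. The first yes is a
\emph{request}, after which the terminal sleeps again, whether or not it is served. The
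gaps $Y$ between requests are i.i.d., with
\[
0\le\E Y-\frac N{1-2\epsilon}<1,\qquad
\operatorname{Var}Y=\frac{\tau^2(1-q)}{q^2}
=\frac{\tau^2}{4\sinh^2(\kappa\tau/2)}\le\frac1{\lambda^2}.
\]
The time to a terminal's next report is a finite Markov chain. After $\tau$ idle slots,
use the seed to start these chains independently in their stationary law. The request
processes are then independent and stationary. With the lengths of Appendix \ref{app2},
the signaling rate is $NR_\tau/\E Y\le R$.

\emph{Service.} Cut time into batches of $B=\lfloor\sqrt N\rfloor$ slots. In each batch,
$\lceil\epsilon B\rceil$ slots follow a fixed round robin, which serves every terminal at
least once in every $N/\epsilon+2B$ slots. The other slots serve the requests of the
previous batch if they all fit. Otherwise those requests are dropped.

For large $N$ we have $\tau>B$. A terminal then makes at most one request per batch, and
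does so with probability $B/\E Y\le(1-2\epsilon)B/N$. The number of requests that the
terminals other than $n$ make in a given batch has mean and variance at most
$(1-2\epsilon)B$. Condition on the arrivals and the initial state of terminal $n$. By
Chebyshev's inequality, any given request of $n$ is dropped with probability at most
$\delta_N=B/(\epsilon B-1)^2$, which tends to zero.

\emph{The AoI.} Let $s$ be the last request of $n$ at or before slot $t-2B$. It exists
with probability tending to one as $t\to\infty$. If it was not dropped, it has been served
by slot $t$, so $h_n^+(t)\le t-s+a_n(s)$. The long-run mean of this bound is at most
$2B+\E Y^2/(2\E Y)+x_\tau$. In every case, $h_n^+(t)\le N/\epsilon+2B+a_n(s')$, where $s'$
is the last round-robin slot of $n$, which is deterministic. Hence
\[
\Delta\le2B+\frac{\E Y}2+\frac{\operatorname{Var}Y}{2\E Y}+x_\tau
+\delta_N\Big(\frac N\epsilon+2B+\mu\Big).
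\]
Divide by $N$, let $N\to\infty$, and then let $\epsilon\downarrow0$. This gives
\eqref{goal}.

\end{document}
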